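# The Start-Up Cost of Private Power Budgets in Uncoordinated NOMA Power Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In uplink non-orthogonal multiple access (NOMA), $K$ access points (APs) sharing a channel must select distinct received power levels. In the bandit model of Youssef et al., each AP can afford only the levels within its own budget, and one collision cancels the rewards of all APs. No reward is therefore observed before the first collision-free timeslot. This paper asks how long that timeslot takes to arrive when the budgets are private and are only known to be jointly feasible. In the worst case, uniform exploration needs $K!$ timeslots. The best fixed exploration rule needs $(\ln K+\gamma-1+o(1))^K$, where $\gamma$ is Euler's constant, and an explicit harmonic rule achieves this. When the rule may vary over time and the budgets form a fixed number $d$ of classes, the best guaranteed success probability per timeslot is asymptotic to $2^{d/2}\Gamma(d/2)K^{1-d/2}e^{-K}$. For arbitrary budgets, the optimal time is $\rho^K$ up to a polynomial factor, where $2.73\le\rho\le2\sqrt e$. This base strictly exceeds the base $e$ of perfect hashing, and it does not decrease even if the APs are given distinct ranks in advance. Corresponding upper and lower bounds on the regret are derived.

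**Index Terms.** Uncoordinated power allocation, NOMA, multi-player bandits, private power budgets, perfect hashing, parking functions.

## I. Introduction

Dense wireless networks rely on APs that choose their radio resources without a controller. Power-domain NOMA lets several such APs share a channel, provided that their signals arrive at different power levels. In [2], a random access scheme is proposed in which users pick from a fixed ladder of received levels. In [1], the choice of levels is modeled as a multi-player multi-armed bandit (MAB) problem, and a regret of $\mathcal O(\log^{2+\delta}T)$ is obtained. Two features distinguish the power allocation model of [1]. First, the power budgets give the APs different, nested sets of arms. Second, a collision between any two APs makes decoding fail for all of them.

In the usual multi-player MAB model [8], a collision affects only the players involved. In [3], this lets the players settle on distinct arms one after another, in polynomial time. Player-dependent rewards are studied in [4]. The authors of [5] use deliberate collisions to communicate, and logarithmic regret for player-dependent rewards is obtained in this way in [6], [7]. In these works, reaching a first collision-free assignment is a cheap initialization step.

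When all players have the same arms and only overall success is observed, this step is a problem of minimal perfect hashing [9]. With $K$ players and $K$ arms, the best success probability in one timeslot is $K!/K^K=e^{-K+o(K)}$. The version with several timeslots is studied in [10], [11]. In [12], the corresponding cost of $\log_2e$ bits per user is shown to govern collision-free scheduling. Recent extensions allow some keys to collide [13] or several keys to share a bin [14]. In all of these works, every key may use every bin.

This paper studies the two features of [1] together and asks: *how long must APs with private budgets wait for their first collision-free timeslot?* We are not aware of an earlier treatment of this question. Our results are the following.

- The uniform exploration used in [1] takes $K!$ timeslots in the worst case. The optimum among fixed rules is $(\ln K+\gamma-1+\mathcal O(1/\ln K))^K$ (Theorem 2).
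- With $d$ budget classes, the optimal success probability over all randomized choices of rule is determined asymptotically, including its constant. Each additional class costs a factor of order $\sqrt K$ (Theorem 3).
- With arbitrary budgets, the optimal time has an exponential base $\rho>e$. Pre-assigned ranks, which solve the equal-budget problem in one timeslot, leave $\rho$ unchanged (Theorem 4).
- The start-up time is an unavoidable cost in the regret, and it only has to be paid once. The coefficient of $\log T$ can be kept polynomial in $K$ (Theorem 1).

Section II gives the model and Section III the proposed rules. The regret is bounded in Section IV, and the start-up phase is analyzed in Sections V and VI. Sections VII and VIII contain numerical values and conclusions.

## II. System Model

### A. Power levels, budgets and rewards

Consider one channel shared by $K$ APs, with $L\ge K$ received power levels. We number the levels by *increasing* power, reversing the convention of [1], and write $[n]=\{1,\dots,n\}$. The budget and channel gain of AP $k$ allow it to use exactly the levels in $[c_k]$. We call $c_k$ its *cap* and $\mathbf c=(c_1,\dots,c_K)$ the *profile*. APs with the same cap form a *class*.

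An *assignment* gives the APs distinct affordable levels. The profile is assumed to be *feasible*, meaning that an assignment exists. When the caps are sorted increasingly, feasibility means $c_k\ge k$ for all $k$, which is the parking function condition [15] up to reflection. Assigning the APs in this order shows that the number of assignments is

$$\prod_{k=1}^K(c_k-k+1).\tag{1}$$

In each timeslot, every AP transmits on one affordable level. If all levels are distinct, AP $k$ on level $l$ receives a reward in $(0,1]$ with unknown mean $\mu(k,l)$, independently across timeslots. Otherwise, all APs receive zero. Each AP knows $K$, $L$, its own cap and the timeslot index, and observes only its own reward. The APs run the same algorithm with private randomness, and may also share a random seed. In the *ranked* variant, AP $k$ additionally knows its index $k$.

Let $J^1$ and $J^2$ be the mean sum rewards of the best and second best assignments. We assume $\Delta=J^1-J^2>0$, and set $\Delta=K$ if there is only one assignment. The regret $R(T)$ is $TJ^1$ minus the expected sum reward over $T$ timeslots.

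### B. Start-up time

Let $\tau$ be the first collision-free timeslot. Replacing each cap by $\min\{c_k,K\}$ preserves feasibility and creates no new class. The worst case for $\tau$ is thus the same for all $L\ge K$, and we take $L=K$ when studying it.

A *rule* $q$ specifies a distribution $q(\cdot|c)$ on $[c]$ for each cap $c$. Let $P_q(\mathbf c)$ be the probability that independent draws from $q(\cdot|c_1),\dots,q(\cdot|c_K)$ are distinct. Let $\mathcal C_{K,d}$ be the set of feasible profiles with at most $d$ classes. Define

$$\frac1{U_K}=\max_q\min_{\mathbf c\in\mathcal C_{K,K}}P_q(\mathbf c),\qquad \frac1{V_{K,d}}=\max_{\mathcal Q}\min_{\mathbf c\in\mathcal C_{K,d}}\mathbb E_{q\sim\mathcal Q}P_q(\mathbf c),\tag{2}$$

where $\mathcal Q$ ranges over distributions on rules. Thus $U_K$ is the best worst-case value of $\mathbb E\tau$ when one fixed rule is repeated. Similarly, $V_{K,d}$ is the best value when a common rule is redrawn from $\mathcal Q$ in each timeslot. Write $V_K=V_{K,K}$, and let $V_K^{\rm rk}\le V_K$ be its ranked analogue, in which each AP may use a different rule.

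By the minimax theorem,

$$\frac1{V_{K,d}}=\min_\pi\max_q\mathbb E_{\mathbf c\sim\pi}P_q(\mathbf c),\tag{3}$$

where $\pi$ ranges over distributions on $\mathcal C_{K,d}$. General algorithms can gain essentially at most a factor of two over $V_{K,d}$.

**Proposition 1.** For every algorithm and every $T$, some $\mathbf c\in\mathcal C_{K,d}$ satisfies

$$\mathbb E\min\{\tau-1,T\}\ge\tfrac12\min\{T,V_{K,d}\}-1.$$

For ranked APs and $d=K$, the same holds with $V_K^{\rm rk}$.

*Proof.* Draw $\mathbf c$ from an optimal $\pi$ in (3), and condition on the shared seed. Consider the levels that each AP would play if it only ever observed zeros. They agree with the actual play up to and including timeslot $\tau$. In timeslot $t$, they are independent draws from some rule. Hence $\Pr(\tau=t)\le1/V_{K,d}$, and

$$\mathbb E\min\{\tau-1,T\}\ge\sum_{t=1}^T(1-t/V_{K,d})_+\ge\int_0^T(1-t/V_{K,d})_+\,dt-1.$$

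The integral is at least $\frac12\min\{T,V_{K,d}\}$. The ranked case is identical. ∎

## III. Proposed Solution

### A. The harmonic rule

By (1), the uniform rule succeeds with probability $\prod_k(c_k-k+1)/c_k$. The minimum of this product is $1/K!$, reached at $\mathbf c=(1,2,\dots,K)$. A better rule favors the levels close to the cap. We propose

$$q^{\rm har}(l|c)=\frac{\alpha_l}{c-l+1},\qquad \alpha_l=\int_0^1\prod_{j=1}^{l-1}\Big(1-\frac uj\Big)du.\tag{4}$$

The numbers $\alpha_l=1,\frac12,\frac5{12},\frac38,\dots$ are the classical Adams–Bashforth coefficients. Appendix A shows that (4) sums to one for every cap. The rule does not depend on $K$.

### B. Block rules

A *composition* $\mathbf b=(b_1,\dots,b_m)$ of $K$ is a sequence of positive integers with sum $K$. Its partial sums $0=z_0<z_1<\dots<z_m=K$ divide the levels into blocks $(z_{j-1},z_j]$. Under the *block rule* of $\mathbf b$, an AP chooses uniformly within the highest block that it can afford entirely. If there is none, it plays level 1. Define

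$$\omega(b)=\frac{b^b}{b!},\qquad\omega(\mathbf b)=\prod_{j=1}^m\omega(b_j),\qquad Z_{K,d}=\sum_{\mathbf b:\ m\le d}\omega(\mathbf b),\tag{5}$$

with $\omega(0)=1$.

### C. Proposed algorithm

Algorithm 1 is stated for $K\ge2$ and takes an upper bound $d$ on the number of classes. The choice $d=K$ is always valid. It needs neither a shared seed nor the horizon. Its last two phases adapt the collision signaling of [5] and the matching elimination of [6].

> **Algorithm 1**
>
> **1. Start-up phase.** Cycle through the compositions with at most $d$ parts, playing the block rule of $\mathbf b$ for $\lceil\omega(\mathbf b)\rceil$ timeslots. Stop at the first collision-free timeslot. The APs then occupy levels $1,\dots,K$, and each takes its level as its rank.
>
> **2. Signaling phase.** In rank order, each AP broadcasts $c_k-1$ using $\lceil\log_2L\rceil$ bits. The listeners play their ranks. The sender plays its rank to send 0. To send 1, it plays level 1, or level 2 if its rank is 1.
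>
> **3. Learning phase.** Perform successive runs of lengths $T_i=2^{2^i}$, $i\ge1$. Each run starts with all assignments as candidates. In epoch $r=1,2,\dots$ of a run, while several candidates remain:
>
> - For each pair $(k,l)$ used by a candidate, play the lexicographically first such candidate $\lceil4^{r+1}\ln T_i\rceil$ times.
> - Broadcast the empirical mean of each pair, rounded down to a multiple of $2^{-r-1}$, using $r+2$ bits.
> - Discard the candidates whose estimated sum reward is more than $2K2^{-r}$ below the largest one.
>
> Play the last remaining candidate until the run ends.

An AP with cap 1 cannot send a 1, and it does not need to. Its message $c_k-1$ is zero. Moreover, it uses level 1 in every assignment, so its mean can be treated as zero without affecting any comparison.

## IV. Regret Analysis

### A. Regret in the start-up phase

Since $\omega(\mathbf b)\ge1$, one cycle lasts at most $2Z_{K,d}$ timeslots. By Lemma 1 in Section VI, the cycle contains a block rule that succeeds with probability $1/\omega(\mathbf b)$. Each cycle therefore succeeds with probability at least $1-1/e$, and $\mathbb E\tau\le4Z_{K,d}$. The regret of this phase is at most $4J^1Z_{K,d}$.

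### B. Regret in the signaling and learning phases

Signaling the caps costs at most $K^2\lceil\log_2L\rceil$.

In run $i$, Hoeffding's inequality shows that an estimate broadcast in epoch $r$ has error above $2^{-r}$ with probability at most $2T_i^{-2}$. A run contains at most $T_i$ estimates, so such errors contribute at most $2K$ to its expected regret.

Suppose that no such error occurs. Then the best assignment is never discarded, and every candidate in epoch $r$ is within $8K2^{-r}$ of it. Hence epoch $r$ takes place only if $2^r\le8K/\Delta$. Its regret is at most

$$KL\left(8K2^{-r}\lceil4^{r+1}\ln T_i\rceil+K(r+2)\right)=\mathcal O(K^2L\,2^r\ln T_i).$$

The runs begun before time $T\ge2$ satisfy $\sum_i\ln T_i=\mathcal O(\ln T)$. Since $\Delta\le K$, the two phases together cost $\mathcal O(K^3L\ln T/\Delta)$.

### C. Total regret

**Theorem 1.** Let $K,T\ge2$. On every feasible profile with at most $d$ classes, Algorithm 1 satisfies

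$$R(T)\le4J^1Z_{K,d}+\mathcal O\!\left(\frac{K^3L\ln T}{\Delta}\right).$$

With a shared seed, $4Z_{K,d}$ can be replaced by $V_{K,d}$. Conversely, for every algorithm there is such a profile on which, whatever the reward distributions,

$$R(T)\ge J^1\left(\tfrac12\min\{T,V_{K,d}\}-1\right).$$

*Proof.* The first bound is the sum of the bounds above. For the second, replace the start-up phase by independent draws from an optimal $\mathcal Q$ in (2), applied to the caps truncated at $K$. For the converse, each timeslot before $\tau$ loses $J^1$, and no choice of levels has mean sum reward above $J^1$. Proposition 1 completes the proof. ∎

**Remark.** The exploration length prescribed for power allocation in [1, Lemma 2] is linear in $L$ for a given reward gap. It reflects only the collisions in which a given AP takes part. Under the collision rule stated in [1], Theorem 1 and the results below show that a cost exponential in $K$ cannot be avoided.

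## V. Start-Up Phase with a Fixed Rule

Let $H_l=1+\frac12+\dots+\frac1l$.

**Theorem 2.** On every feasible profile, the harmonic rule succeeds with probability at least $\prod_{l\le K}\alpha_l$. Moreover,

$$\prod_{l=1}^KH_l\le U_K\le\prod_{l=1}^K\frac1{\alpha_l},\tag{6}$$

and both products are equal to $\big(\ln K+\gamma-1+\mathcal O(1/\ln K)\big)^K$.

*Proof.* See Appendix A. ∎

**Remark.** The gain over $K!$ comes from the known order of the levels. Suppose instead that AP $k$ is given the set $\{\sigma(1),\dots,\sigma(k)\}$ for an unknown uniform permutation $\sigma$. Success forces AP $k$ to choose $\sigma(k)$. Once the randomness of the APs is fixed, this condition determines $\sigma(K),\sigma(K-1),\dots$ in turn. No strategy then succeeds with probability above $1/K!$.

## VI. Start-Up Phase with Time-Varying Rules

### A. Covering the profiles by block rules

The following construction is the bounce path of a Dyck path [16], applied to the profile.

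**Lemma 1.** For each $\mathbf c\in\mathcal C_{K,d}$, there is a composition $\mathbf b$ with at most $d$ parts whose block rule succeeds with probability $1/\omega(\mathbf b)$. Consequently, $V_{K,d}\le Z_{K,d}$.

*Proof.* Let $N(x)$ be the number of APs with cap at most $x$. Feasibility gives $N(x)\le x$, and $N(K)=K$. Starting from $K$, iterate the map $z\mapsto N(z-1)$ until reaching zero. List the values obtained as $0=z_0<\dots<z_m=K$, and put $z_{m+1}=K+1$.

The APs that use block $j$ are those with $z_j\le c_k<z_{j+1}$. Their number is

$$N(z_{j+1}-1)-N(z_j-1)=z_j-z_{j-1}=b_j.$$

The success probability is therefore $\prod_jb_j!/b_j^{b_j}$. Different blocks are used by different classes, so $m\le d$. Finally, drawing $\mathbf b$ with probability $\omega(\mathbf b)/Z_{K,d}$ guarantees success with probability at least $1/Z_{K,d}$. ∎

The ratio $\omega(\mathbf b)/\omega(K)$ is a multinomial probability. Hence, if the profile were public, an expected time of $K^K/K!<e^K$ would always suffice. Any cost beyond this is due to the privacy of the budgets.

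### B. A fixed number of budget classes

The strategy of Lemma 1 simply guesses the composition. One might expect to do better with rules that serve several compositions at once. For large $K$, such rules do not improve even the leading constant.

**Theorem 3.** For every fixed $d\ge1$, as $K\to\infty$,

$$V_{K,d}\sim Z_{K,d}\sim\frac{e^KK^{d/2-1}}{2^{d/2}\,\Gamma(d/2)}.\tag{7}$$

*Proof.* See Appendix B. ∎

For $d=1$, (7) is the classical value $K^K/K!$. In general, the ratio $V_{K,d}/V_{K,1}$ is asymptotic to

$$\sum_{b_1+\dots+b_d=K}\binom K{b_1,\dots,b_d}\prod_{j=1}^d\Big(\frac{b_j}K\Big)^{b_j}.$$

This is the Shtarkov sum, whose logarithm is the minimax regret of universal coding for memoryless sources on $d$ letters [17], [18].

### C. Arbitrary budgets and ranked APs

**Theorem 4.** There is a constant $\rho$ with $2.73\le\rho\le2\sqrt e$ such that, for all $K$,

$$\frac{\rho^K}{15(K+1)^4}\le V_K\le\rho^K.\tag{8}$$

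Moreover, $(V_K^{\rm rk})^{1/K}\to\rho$.

*Proof.* See Appendix C. ∎

By Proposition 1, $\rho$ is the optimal base of the worst-case expected start-up time over all algorithms, ranked or not.

## VII. Numerical Results

Table I evaluates the formulas above, rounded. Its first row is the lower bound $V_{K,1}\le V_K$. The harmonic and uniform rows are exact worst-case values, both attained at $\mathbf c=(1,\dots,K)$.

**Table I. Expected start-up times in timeslots**

| $K$ | 2 | 3 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| Equal budgets, $K^K/K!$ | 2 | 4.5 | 10.7 | 64.8 | 416 | 2,756 |
| Harmonic rule | 2 | 4.8 | 12.8 | 111 | 1,159 | 13,701 |
| Block rules, bound $Z_{K,K}$ | 3 | 9.5 | 30.7 | 327 | 3,524 | 38,162 |
| Uniform rule | 2 | 6 | 24 | 720 | 40,320 | 3,628,800 |

The uniform and harmonic rules coincide for two APs per channel, which is the case simulated in [1]. For eight APs, the harmonic rule is about 35 times faster in the worst case. The block rules are better asymptotically, but the harmonic rule has the better guarantee at all sizes shown.

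## VIII. Conclusion

This paper studied the time to the first collision-free timeslot in NOMA power allocation with private budgets. Sharp asymptotics were obtained for fixed rules and for any fixed number of budget classes. For arbitrary budgets, the optimal exponential base exceeds $e$ and is unaffected by ranks.

The exact value of $\rho$ remains open, although (8) expresses it through finite games with an explicit error. The factor of two in Proposition 1 also remains open. The regret lower bound uses the assumptions of [1] that every AP transmits in every timeslot and that a collision gives no partial feedback.

## Appendix A. Proof of Theorem 2

### A. Guarantee of the harmonic rule

The binomial series gives, for $0<x<1$,

$$\sum_{l\ge1}\alpha_lx^{l-1}=\int_0^1(1-x)^{u-1}du=\frac{x}{-(1-x)\ln(1-x)}.$$

Multiplying by $\sum_{i\ge1}x^{i-1}/i=-\ln(1-x)/x$ yields $1/(1-x)$. Hence $\sum_{l\le c}\alpha_l/(c-l+1)=1$, and (4) is a rule.

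Sort the caps increasingly. Every assignment $\sigma$ uses each level of $[K]$ once, so

$$P_{q^{\rm har}}(\mathbf c)=\Big(\prod_{l=1}^K\alpha_l\Big)\sum_\sigma\prod_{k=1}^K\frac1{c_k-\sigma(k)+1}.\tag{9}$$

For $l<l'\le c\le c'$,

$$(c-l+1)(c'-l'+1)-(c-l'+1)(c'-l+1)=(c'-c)(l'-l)\ge0.$$

Undoing an inversion of $\sigma$ thus keeps it affordable and does not increase its term in (9). Every term of the sum is therefore at least $1/\prod_k(c_k-k+1)$. By (1), the sum is at least one.

### B. Converse

The *tight profile* of a composition $\mathbf b$ gives cap $z_j$ to $b_j$ APs. On this profile, each class must fill its own block, so the success probability of a rule $q$ is

$$\prod_j\Big(b_j!\prod_{l=z_{j-1}+1}^{z_j}q(l|z_j)\Big).\tag{10}$$

We construct a random tight profile. For $l\le c\le K$, let

$$F(l,c)=\frac1{(c-l+1)H_{K-l+1}}.$$

Then $\sum_{c\ge l}F(l,c)=1$, and $F(l+1,c)\ge F(l,c)$ for $c>l$.

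Draw $C_1$ from $F(1,\cdot)$. For $l<K$, set $C_{l+1}=C_l$ if $C_l>l$. If $C_l=l$, choose $C_{l+1}=c>l$ with probability

$$\frac{F(l+1,c)-F(l,c)}{F(l,l)}.$$

These probabilities are nonnegative and sum to one. By induction, $C_l$ has law $F(l,\cdot)$. The profile $\mathbf C=(C_1,\dots,C_K)$ is tight, and $C_l$ is the upper end of the block containing $l$. Thus (10) equals $\prod_l(C_l-l+1)q(l|C_l)$, and

$$\mathbb E\ln P_q(\mathbf C)=-\sum_{l=1}^K\ln H_l+\sum_{l\le c}F(l,c)\ln\frac{q(l|c)}{F(l,c)}.$$

Since $\ln x\le x-1$, the last sum is at most $\sum_{l\le c}(q(l|c)-F(l,c))=K-K=0$. Some feasible profile therefore has $P_q\le\prod_l1/H_l$, which proves (6).

### C. Asymptotics

The inequality $(1-a)e^a\ge1-a^2$ on $[0,1]$, together with $\sum_jj^{-2}<2$, gives

$$\prod_{j<l}(1-u/j)\ge e^{-uH_l}(1-2u^2),\qquad0\le u\le1.$$

The right side is negative for $u>1$. Integrating it over $[0,\infty)$ therefore yields $\alpha_l\ge H_l^{-1}-4H_l^{-3}$. Since every $\alpha_l$ is positive, the logarithms of the two products in (6) differ by $\mathcal O(K/\ln^2K)$.

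Put $x_l=(H_K-H_l)/H_K$, so that $\sum_lx_l=K/H_K-1$. For $l\ge\sqrt K$, we have $x_l\le\ln(K/l)/H_K\le1/2$, and so $\ln(1-x_l)=-x_l+\mathcal O(x_l^2)$. Also $\sum_l\ln^2(K/l)=\mathcal O(K)$, and the indices $l<\sqrt K$ contribute $\mathcal O(\sqrt K\ln\ln K)$. Hence

$$\frac1K\sum_{l=1}^K\ln H_l=\ln H_K-\frac1{H_K}+\mathcal O\Big(\frac1{\ln^2K}\Big).$$

The $K$-th root of either product is thus $H_K-1+\mathcal O(1/\ln K)$, as claimed. ∎

## Appendix B. Proof of Theorem 3

Stirling's formula gives $e^{-b}\omega(b)\sim2^{-1/2}b^{-1/2}/\Gamma(1/2)$. For $a,a'>0$, the convolution of sequences asymptotic to $n^{a-1}/\Gamma(a)$ and $n^{a'-1}/\Gamma(a')$ is asymptotic to $n^{a+a'-1}/\Gamma(a+a')$, by the beta integral. The compositions with $m$ parts thus contribute

$$(1+o(1))\frac{e^KK^{m/2-1}}{2^{m/2}\Gamma(m/2)}$$

to $Z_{K,d}$. The term $m=d$ dominates, which proves the second relation in (7).

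By Lemma 1, it remains to bound $V_{K,d}$ from below. For $d=1$, apply the AM–GM inequality to (10). Let $d\ge2$. We place the caps on a coarse grid and hide the exact class sizes behind them.

### A. A weighted family of profiles

Fix $0<\epsilon<1/d$, a rational $\theta\in(0,1)$, and positive integers $S$ and $s=\theta S$. We let $K\to\infty$ first.

Let $\mathcal G$ be the set of tuples $0=g_0<g_1<\dots<g_d=K$ such that $g_1,\dots,g_{d-1}$ are multiples of $S$ and all gaps $\lambda_j=g_j-g_{j-1}$ are at least $\epsilon K$. For $g\in\mathcal G$, let $B(g)$ be the set of compositions with $d$ parts whose partial sums satisfy

$$g_j-s<z_j\le g_j,\qquad1\le j<d.$$

For large $K$, it has $s^{d-1}$ elements. For $\mathbf b\in B(g)$, let $\mathbf c(g,\mathbf b)$ be the profile giving cap $g_j$ to $b_j$ APs. It is feasible because $z_j\le g_j$. Give it the weight $\omega(\mathbf b)$, and let $M$ be the total weight.

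Let $D_\epsilon$ be the integral of $\prod_{j=1}^dx_j^{-1/2}$ over $\{\sum_jx_j=1,\ x_j\ge\epsilon\}$, with respect to $dx_1\cdots dx_{d-1}$. As $\epsilon\to0$, it tends to the Dirichlet integral $D_0=\pi^{d/2}/\Gamma(d/2)$. Stirling's formula and a Riemann sum give

$$M\sim\theta^{d-1}(2\pi)^{-d/2}D_\epsilon\,e^KK^{d/2-1}\sim\theta^{d-1}\frac{D_\epsilon}{D_0}Z_{K,d}.\tag{11}$$

Fix a rule $q$. All estimates below are uniform in $q$. For $g\in\mathcal G$, put $x_j(l)=\lambda_jq(l|g_j)$, which is zero for $l>g_j$. Define

$$W(g)=\sum_\phi\prod_{l=1}^Kx_{\phi(l)}(l),\tag{12}$$

where $\phi:[K]\to[d]$ ranges over the maps whose fiber sizes form a composition in $B(g)$. Here $\phi(l)$ is the class that occupies level $l$.

For a given $\mathbf b\in B(g)$,

$$\omega(\mathbf b)P_q(\mathbf c(g,\mathbf b))=\prod_j\Big(\frac{b_j}{\lambda_j}\Big)^{b_j}\sum_{\phi:\,|\phi^{-1}(j)|=b_j}\ \prod_lx_{\phi(l)}(l).$$

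Since $\sum_j(b_j-\lambda_j)=0$ and $|b_j-\lambda_j|<s$,

$$\sum_jb_j\ln\frac{b_j}{\lambda_j}\le\sum_j\frac{(b_j-\lambda_j)^2}{\lambda_j}\le\frac{ds^2}{\epsilon K}.$$

Consequently,

$$\sum_{g\in\mathcal G}\sum_{\mathbf b\in B(g)}\omega(\mathbf b)P_q(\mathbf c(g,\mathbf b))\le(1+o(1))\sum_{g\in\mathcal G}W(g).\tag{13}$$

### B. One rule cannot serve two grid points

Let $m_l=\sum_jx_j(l)$. Since $\sum_lm_l=K$ and $ae^{1-a}\le1$ for $a\ge0$,

$$W(g)\le\prod_lm_l=\prod_lm_le^{1-m_l}\le1.\tag{14}$$

Take distinct $g,g'\in\mathcal G$, and use primes for quantities attached to $g'$. Let $j$ be the largest index at which they differ, say with $g_j<g'_j$. Put

$$I=(g_j,g'_j],\qquad n=g'_j-g_j\ge S,\qquad\nu_l=\sum_{i>j}x_i(l),\qquad\nu'_l=\sum_{i>j}x'_i(l).$$

Under $g$, only the classes above $j$ can reach $I$. Hence $m_l=\nu_l$ on $I$, and (14) gives

$$W(g)\le\prod_{l\in I}\nu_le^{1-\nu_l}.\tag{15}$$

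Under $g'$, consider a nonzero term of (12). The classes $1,\dots,j$ occupy more than $g'_j-s$ of the levels in $[g'_j]$. Thus fewer than $s$ levels of $I$ have $\phi(l)>j$.

Let $0<\xi<1$, and multiply $x'_i(l)$ by $1-\xi$ whenever $i>j$ and $l\in I$. Each term of $W(g')$ retains at least a fraction $(1-\xi)^s$ of its value. Summing over all maps $\phi$ gives

$$W(g')\le(1-\xi)^{-s}\prod_{l\in I}(m'_l-\xi\nu'_l)\prod_{l\notin I}m'_l\le(1-\xi)^{-s}\prod_{l\in I}e^{-\xi\nu'_l}.\tag{16}$$

The last step multiplies by $\prod_le^{1-m'_l}=1$ and again uses $ae^{1-a}\le1$.

The caps above index $j$ agree in $g$ and $g'$, as do the gaps above index $j+1$. Therefore $\nu'_l\ge\sigma\nu_l$, where

$$\sigma=\frac{\lambda'_{j+1}}{\lambda_{j+1}}\ge\max\Big\{\epsilon,\,1-\frac n{\epsilon K}\Big\}.$$

Multiplying (15) and (16), and using $\nu e^{1-a\nu}\le1/a$, we obtain

$$W(g)W(g')\le(1-\xi)^{-s}(1+\xi\sigma)^{-n}.$$

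Since $\theta<1$, we can fix $\xi$ so small that

$$\kappa=\tfrac12\min\{\ln(1+\xi)+\theta\ln(1-\xi),\ \ln(1+\xi\epsilon)\}>0.$$

Note that $\kappa$ does not depend on $S$. If $n\le\sqrt K$, then $\sigma=1-o(1)$ and $s\le\theta n$. If $n>\sqrt K$, then $\sigma\ge\epsilon$ and $s=o(n)$. In both cases, for all large $K$,

$$W(g)W(g')\le e^{-\kappa n}.\tag{17}$$

### C. Summation

For $r\ge1$, let $\mathcal G_r=\{g:W(g)>e^{-\kappa Sr/2}\}$. By (17), two members of $\mathcal G_r$ that agree above index $j$ differ by less than $rS$ at index $j$. Choosing the coordinates from the top down, each has at most $r$ possible values. Thus $|\mathcal G_r|\le r^{d-1}$. With (14),

$$\sum_gW(g)\le1+\eta(S),\qquad\eta(S)=\sum_{r\ge1}(r+1)^{d-1}e^{-\kappa Sr/2}.$$

Use the normalized weights as the distribution of profiles in (3). By (11) and (13),

$$\liminf_{K\to\infty}\frac{V_{K,d}}{Z_{K,d}}\ge\frac{\theta^{d-1}D_\epsilon}{(1+\eta(S))D_0}.$$

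Letting $S\to\infty$, then $\theta\to1$ and $\epsilon\to0$, completes the proof. ∎

## Appendix C. Proof of Theorem 4

We use the classical tree-function identity [20]

$$\sum_{b\ge0}\omega(b)(ue^{-u})^b=\frac1{1-u},\qquad0\le u<1.\tag{18}$$

### A. Existence of $\rho$ and the upper bound

Draw independent profiles for $K$ and $K'$ APs from the optimal distributions in (3), and add $K$ to the caps of the second. On the combined profile, success requires the first group to fill $[K]$ and the second to fill the remaining levels. For a fixed rule, these events are independent.

The first has probability at most $1/V_K$. For the second, moving all mass on $[K]$ to level $K+1$ can only help, and after a shift it gives a rule for $K'$ APs. Its probability is thus at most $1/V_{K'}$, and $V_{K+K'}\ge V_KV_{K'}$. By Fekete's lemma,

$$\rho=\lim_KV_K^{1/K}=\sup_KV_K^{1/K}.$$

At $x=1/(2\sqrt e)$, (18) gives $\sum_{b\ge1}\omega(b)x^b=1$. Hence $Z_{K,K}x^K$ is the probability that a renewal process with these step probabilities visits $K$. By Lemma 1, $V_K\le Z_{K,K}\le(2\sqrt e)^K$.

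### B. The polynomial factor

Let $K=mn$. Sort a feasible profile and cut it into $m$ consecutive groups of $n$ APs. Its *summary* consists of the thresholds $u_j=c_{jn}$, with $u_0=0$, and the numbers of APs in each group $j$ whose caps equal $u_{j-1}$ and $u_j$. The number of summaries is at most

$$\binom{K+m}m(n+1)^{2m}\le\big(e(n+1)^3\big)^m.$$

The APs guess a summary uniformly with the shared seed. An AP whose cap lies strictly between $u_{j-1}$ and $u_j$ joins group $j$. For each threshold value $u$, the summary specifies how many APs of cap $u$ belong to each group. Each such AP independently joins a group with probability proportional to that number.

Suppose that the guess is correct and that cap $u$ occurs in $r\ge2$ groups. At most $rn$ APs have this cap, so the number of possible count vectors is at most

$$\binom{rn+r-1}{r-1}\le\big(e(2n+1)\big)^{r-1}.$$

The correct vector is the mean of the multinomial distribution. An integer mean is a mode, so its probability is at least the reciprocal of this bound. The numbers $r-1$ sum to at most $m-1$ over all caps. All groups therefore receive their correct caps with probability at least $(e(2n+1))^{-m}$.

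Group $j$ now uses the levels in $((j-1)n,jn]$, with reduced caps $\min\{n,c-(j-1)n\}$. These caps are feasible. Each group draws its rule independently from an optimal distribution for $n$ APs. Whenever an instruction is undefined after a wrong guess, the AP plays level 1. This shows that

$$V_{mn}\le\big(2e^2(n+1)^4V_n\big)^m.$$

Letting $m\to\infty$ gives $\rho^n\le15(n+1)^4V_n$, which completes (8).

### C. The lower bound on $\rho$

Set $y=0.998$ and

$$A=\int_0^1\Big(1+\frac1{e(1-yx)}\Big)dx=1+\frac{\ln500}{ey}<3.3,\qquad\beta_b=\frac{\omega(b-1)y^{b-1}}A.$$

Let $p_1,p_2,\dots\ge0$ have partial sums $Q_b\le1$, with $Q_0=0$. The AM–GM inequality gives

$$\beta_b\,b!\,p_1\cdots p_b\le A^{-1}\,b\,(yQ_{b-1})^{b-1}p_b.$$

For $0\le u<1$,

$$bu^{b-1}\le1+(b-1)e^{-(b-1)(1-u)}\le1+\frac1{e(1-u)}.$$

The right side increases with $u$. Comparing a lower Riemann sum with the integral $A$ yields

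$$\sum_{b\ge1}\beta_b\,b!\,p_1\cdots p_b\le1.\tag{19}$$

Give the tight profile $\mathbf c_{\mathbf b}$ of each composition of $K$ the weight $\prod_j\beta_{b_j}$, and let $M_K$ be the total weight. Split off the top block in (10), and apply (19) with $p_i=q(K-i+1|K)$. Induction on $K$ gives

$$\sum_{\mathbf b}\Big(\prod_j\beta_{b_j}\Big)P_q(\mathbf c_{\mathbf b})\le1$$

for every rule. By (3), $M_K\le V_K\le\rho^K$.

Take $x=1/2.73$. Since $xy>0.3655>0.89e^{-0.89}$, (18) gives

$$\sum_{b\ge1}\beta_bx^b\ge\frac{x}{0.11A}>\frac1{2.73\times0.11\times3.3}>1.$$

Therefore $\sum_KM_Kx^K=\sum_m\big(\sum_b\beta_bx^b\big)^m$ diverges, and $\rho\ge2.73$.

### D. Ranked APs

The sequence $V_K^{\rm rk}$ is nondecreasing, because AP $K$ can be given cap $K$ while the others receive any feasible profile on $[K-1]$. Since also $V_K^{\rm rk}\le V_K$, it suffices to show that, for fixed $n$ and $K=mn\to\infty$,

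$$\ln V_K^{\rm rk}\ge m(\ln V_n-o(1)).\tag{20}$$

Let $\pi$ be optimal in (3) for $n$ APs. Split the ranks uniformly at random into ordered $n$-tuples $X_1,\dots,X_m$. Give tuple $j$ an independent profile drawn from $\pi$, shifted by $(j-1)n$. Success requires every tuple $j$ to fill the levels in $((j-1)n,jn]$.

Fix rules $q_1,\dots,q_K$. For $x\in[K]^n$, with repetitions allowed, let $f_j(x)\in[0,1]$ be the probability that $n$ independent APs using $q_{x_1},\dots,q_{x_n}$ fill these levels under the shifted random profile. Averaging over $x$ amounts to giving all $n$ APs the rule $K^{-1}\sum_kq_k$. As in part A,

$$\sum_xf_j(x)\le K^n/V_n.$$

The overall success probability is $P=\frac1{K!}\sum_X\prod_jf_j(X_j)$. Assume $P>0$. We bound it by the random-order entropy method of Radhakrishnan [19].

Let $X$ now have probability proportional to $\prod_jf_j(X_j)$. With $\mathsf H$ denoting entropy in nats,

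$$\ln(K!P)=\mathsf H(X)+\sum_j\mathbb E\ln f_j(X_j).$$

Reveal the tuples in decreasing order of independent uniform variables $Y_1,\dots,Y_m\in[0,1]$. Call $x$ *available* for $j$ if none of its entries belongs to a tuple revealed before $X_j$. The chain rule and Gibbs' inequality give

$$\ln(K!P)\le\sum_j\mathbb E\ln\sum_{x\text{ available for }j}f_j(x).$$

Condition on $X$ and on $Y_j=u$. If the entries of $x$ lie in $n$ different tuples, all other than $X_j$, then $x$ is available with probability $u^n$. The remaining $x$ number at most $\big(n^2+n\binom n2\big)K^{n-1}\le2n^3K^{n-1}$. By Jensen's inequality,

$$\ln(K!P)\le K\ln K+m\int_0^1\ln\Big(\frac{u^n}{V_n}+\frac{2n^3}K\Big)du.$$

The integral tends to $-n-\ln V_n$, and $\ln K!\ge K\ln K-K$. Hence $\ln P\le-m(\ln V_n-o(1))$, uniformly over the rules. This proves (20), and letting $n\to\infty$ completes the proof. ∎
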